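\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator*{\med}{med}

\title{Optimal evaluation cost of nonlocal gradient descent\\ under periodic noise of unknown wavelength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth, $\tau$-strongly convex function that is observed through additive periodic noise. Tran, Du and Zhang proved that gradient descent with directional Gaussian smoothing reaches a neighborhood of the minimizer whose size is set by the wavelength of the noise and, quadrature error aside, hardly depends on its magnitude. We ask how many function evaluations it takes to reach such a neighborhood when the period is not known exactly. Suppose that the period is at most $h$ and the $n$-th derivative of the noise is at most $\gamma_n$. For fixed dimension and condition number, we prove that the optimal number of evaluations for accuracy $r$ is $(\gamma_nh^n/\tau r^2)^{2/(4n+1)}$, up to logarithmic factors, for all $r$ down to a constant multiple of $h$. For $n=1$ the exponent is $2/5$, whereas deterministic and randomized quadrature of the smoothing integral give $1$ and $2/3$. The upper bound is attained by gradient descent with a nonlinear, randomized nonlocal gradient, and the lower bound holds for all methods. Randomization is necessary: deterministic methods have exponent at least $1/(2n)$.
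\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:problem}
\min_{\bm x\in\R^d}\phi(\bm x),
\end{equation}
where $\phi$ is $\tau$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\tau$. The only available data are values of $F=\phi+\epsilon$. The noise $\epsilon$ is a fixed function that is periodic along $d$ orthogonal directions, with period at most $h$. It may be far steeper than $\phi$, so that the local gradient of $F$ says nothing about the solution of \eqref{eq:problem}.

Directional Gaussian smoothing (DGS) \cite{ZTLZ} replaces each partial derivative of $F$ by the derivative of a one-dimensional Gaussian convolution, computed by Gauss--Hermite quadrature. Tran, Du and Zhang \cite[Theorem 4.4]{TDZ} analyzed gradient descent with this nonlocal gradient. With a smoothing radius comparable to the wavelength, the iterates converge linearly to a ball of radius about $\kappa\sqrt d\,h$ around the minimizer, and the magnitude of the noise enters this radius only through a logarithm. Their estimate also contains a quadrature term. Its constant involves high derivatives of $F$, so the estimate does not say how many evaluations are needed when the noise is strong.

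The answer depends on what is known about the period. If it is known exactly, a difference quotient across one period cancels the noise, and two evaluations per direction suffice at any magnitude. The appeal of smoothing is that a rough value of the wavelength is enough. This suggests the question studied here: \emph{what does it cost not to know the period exactly?}

Let the $n$-th derivative of the noise along each direction be bounded by $\gamma_n$, as in \cite[Proposition 3.1]{TDZ}, and put $\Gamma_h=\gamma_nh^{n-2}/L$. If the smoothing integral is treated as the integral of a generic $C^n$ function, accuracy $O(Lh)$ takes about $\Gamma_h^{1/n}$ evaluations with a deterministic rule and $\Gamma_h^{2/(2n+1)}$ with a randomized one \cite{Bakhvalov,Novak}. One could instead determine the period first, a direction suggested in \cite[Section 6]{TDZ}. However, finding a shift that cancels the noise uniformly costs at least a multiple of $\Gamma_h^{1/n}$ (Remark \ref{rem:period}). We show that neither approach is optimal. For fixed $d$ and $\kappa\ge2$, the cost of reaching the neighborhood of \cite{TDZ} is
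\[
\Gamma_h^{\,2/(4n+1)}
\]
up to logarithmic factors. More generally, the best error attainable with $M$ evaluations decays like $M^{-n-1/4}$, up to logarithms, until it reaches the order of the wavelength. No deterministic method attains this rate.

The exponent has a simple explanation. Noise of amplitude $ALh^2$ can take about $Q$ unrelated values per period if $AQ^n\le\Gamma_h$. Averaging it away takes $A^2$ evaluations. Meeting the same phase in two different periods takes $\sqrt Q$ evaluations, by the birthday effect. The hardest noise balances these costs, and this leads to the lower bound. The upper bound is more delicate, because a shift can look like a period at almost every point and still suggest a very wrong slope. A tall sawtooth, shifted by slightly more than its period, is an example. The rare points that expose such a shift are too expensive to find by sampling, so our estimator locates them adaptively.

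\textbf{Literature review.}
The closest work is \cite{TDZ}, from which we take the noise model and the target accuracy. An adaptive choice of the DGS radius is studied empirically in \cite{AdaDGS}, and descent with full Gaussian smoothing is analyzed in \cite{SDW,SZRW}. For noise that is only assumed to be bounded, limits on the tolerable magnitude are obtained in \cite{SV,RL,PPTG,Loginov}; see \cite{BCS} for a survey of noisy oracles. In that setting the attainable accuracy deteriorates with the magnitude. In ours the accuracy stays the same and the cost grows.

Periodic signals with an unknown period, with or without a trend, are studied in statistics \cite{HRR,VL}. There the signal is fixed, the design is not adaptive, and the difficulty comes from random errors. Closer to our methods are periodicity testing for sequences \cite{EMS,LN}, where square-root sample sizes appear, and the collision lower bound for order finding \cite{Cleve}. A tester may accept a shift that fails on a small fraction of the positions, so the sawtooth prevents a direct application of these results. To our knowledge, the evaluation complexity of \eqref{eq:problem} under noise of unknown period has not been considered before.

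We use several classical devices: baby steps and giant steps \cite{Shanks}, elimination of hypotheses where their predictions disagree \cite{Littlestone}, self-correction by random shifts \cite{BLR}, the growth of balls in a graph of large minimum degree \cite{EPPT}, the two-step walk familiar from the Fine--Wilf theorem \cite{FW}, and Schuchman's condition for dither \cite{Schuchman}.

\textbf{Paper organization.}
Section \ref{sec:alg} states the assumptions and describes the algorithm. Section \ref{sec:bounds} bounds the error and the cost of each stage of the gradient estimator. Section \ref{sec:conv} contains the main results: the convergence theorem and the matching lower bound. Section \ref{sec:concl} discusses what remains open.

\section{The algorithm}\label{sec:alg}
Fix an orthonormal basis $\bm\xi_1,\dots,\bm\xi_d$ and an integer $n\ge1$. The letters $c,C$ and the $O(\cdot)$ notation refer to positive constants that depend only on $n$.

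\begin{assumption}[Objective]\label{as:phi}
The function $\phi$ is $\tau$-strongly convex, $\tau>0$, and $\nabla\phi$ is $L$-Lipschitz. Its minimizer satisfies $\|\bm x^*-\bm x_0\|\le r_0$.
\end{assumption}

\begin{assumption}[Periodic noise]\label{as:noise}
For every $\bm x$ and $i$, the cross section $y\mapsto\epsilon(\bm x+y\bm\xi_i)$ is of class $C^n$, has $n$-th derivative bounded in absolute value by $\gamma_n$, and has a period in $(0,h]$.
\end{assumption}

A method is given $\bm x_0,r_0,\tau,L,h,n,\gamma_n$ and the basis. It may evaluate $F$ exactly at any points, chosen adaptively and at random, and its cost is the maximal number of evaluations. Our upper bounds allow the period to differ between cross sections. Our lower bounds use a common period, as in \cite{TDZ}.

\subsection{Reduction to one dimension}
Fix $\bm x$, a basis vector $\bm\xi$, and a radius $\sigma=Hh$, where $H$ is a positive integer. The function $f(u)=F(\bm x+hu\bm\xi)/(L\sigma^2)$ can be written as
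\begin{equation}\label{eq:f}
f(u)=\theta u+\eta(u)+e(u),\qquad \theta=\frac{h\langle\nabla\phi(\bm x),\bm\xi\rangle}{L\sigma^2},\qquad |e(u)|\le\frac{u^2}{2H^2}.
\end{equation}
Here $\eta$ has a period $p_0\le1$, and
\[
|\eta^{(n)}|\le\Gamma_\sigma:=\frac{\gamma_nh^n}{L\sigma^2}.
\]
An error $O(1/H)$ in $\theta$ is an error $O(L\sigma)$ in the directional derivative of $\phi$. Let $A\ge8$ be the least power of two with $A^{4n+1}\ge\Gamma_\sigma$, and set
\[
N=A^2,\qquad Q=A^4,\qquad \Gamma=A^{4n+1},\qquad \G=\Gamma^{-1}\Z .
\]
Each derivative of $\eta$ vanishes somewhere in every period. Hence $\|\eta'\|_\infty\le\dots\le\|\eta^{(n)}\|_\infty\le\Gamma$, and the oscillation (supremum minus infimum) of $\eta$ is at most $\Gamma$. Write
\[
\Delta_sf(u)=f(u+s)-f(u),\qquad D_s(u,u')=\Delta_sf(u)-\Delta_sf(u').
\]
Some multiple of $p_0$ lies in $[H,H+1)$. Round it down to a point $p_*\in\G$. Then $|\Delta_{p_*}\eta|\le1$. Since $|e|\le32$ on $I=[-8H,8H]$,
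\begin{equation}\label{eq:true}
|D_{p_*}(u,u')|\le130\qquad\text{whenever }u,\ u',\ u+p_*,\ u'+p_*\in I .
\end{equation}
A large value of $|D_s(u,u')|$ therefore proves that $s\ne p_*$.

\subsection{Three basic operations}
For $k\in\{1,2,4,\dots,A\}$ put $\delta_k=1/(kQ)$ and $a_k=A/k$. The \emph{cells of level $k$} are the intervals $[j\delta_k,(j+1)\delta_k)$, $j\in\Z$. Each contains $\delta_k\Gamma$ points of $\G$. The parity of a cell is that of $j$.

\emph{Reading.} To read a cell, evaluate $f$ at $n+1$ equispaced points spanning the concentric interval of triple length, and form the interpolating polynomial of degree at most $n$. All such intervals used below lie in $I$. On each of them, Taylor's theorem shows that $f$ is within $\Gamma(3\delta_k)^n+32\le(3^n+32)a_k$ of a polynomial of degree at most $n$. The interpolation error on the tripled cell is thus at most $Ea_k$, for an integer $E\ge35$ depending only on $n$.

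\emph{Cutting.} Put $K=4n+5$. Let $S\subset\G$ be finite, let $s\in S$ lie in the level-$k$ cell $J$, and let $b\ge4Ea_k$. Suppose that the level-$k$ cells of $u,u',u+s,u'+s$ have been read and that
\begin{equation}\label{eq:cut}
|D_s(u,u')|>Kb .
\end{equation}
Substituting the four interpolants for $f$ gives a polynomial $P$ of degree at most $n$ with $|P(s')-D_{s'}(u,u')|\le b$ for all $s'\in J$. To \emph{cut $S$ at $s$ with margin $b$} is to delete all $s'\in S\cap J$ with $|P(s')|>2b$. The pair $(u,u')$ is stored as the \emph{witness} of every deleted point. A cut needs no further evaluations.

\emph{Bisection.} Suppose that a sequence satisfies $z_m-z_0>\lambda m$. Repeatedly halve the index range, keeping a half on which the average increment exceeds $\lambda$. After inspecting $O(1+\log m)$ terms, this finds $j$ with $z_{j+1}-z_j>\lambda$. The same holds with the inequalities reversed.

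\subsection{The slope estimator}
Let $\beta\in(0,1/2)$ be the permitted failure probability. Let $\ell$ be the least odd integer above $C_0\log(\Gamma/\beta)$, where $C_0=C_0(n)$ is sufficiently large, and put
\begin{gather*}
\rho=\min\{1,\ell/N\},\qquad \Omega=[-2,2)\cup[H,H+2),\qquad \cX=\G\cap\Omega,\\
b_1=8KEA,\qquad b_2=(K+1)b_1,\qquad b_3=4KE+E+1 .
\end{gather*}
The estimator runs Stage 1, followed either by Stage 2 or by Stages 3 and 4.

In Stages 1 and 2 all cells have level $1$. We denote by $\bar f$ the function that equals, on each cell, the interpolant of that cell. Thus $|\bar f-f|\le EA$ on all cells in use, and $\bar f$ is known on those that have been read. A \emph{batch} reads each of the at most $18Q$ cells of $\Omega+\Omega$ independently with probability $\rho$.

\medskip\noindent\textbf{Stage 1 (screening).}
For $t\in\cX$ in the cell with index $j$, let $x_t=i/Q$, where $0\le i<N$ and $N$ divides $i+j$. The points $x_t$ and $x_t+t$, $t\in\cX$, occupy $O(N)$ cells. Read these and record $\zeta(t)=\Delta_t\bar f(x_t)$. We regard
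\[
v_x(t)=\bar f(x+t)-\zeta(t)
\]
as the prediction that the shift $t$ makes for the value at $x$. Start with $\cT=\cX$. While $\cT$ meets more than $N$ cells, perform the following round.
\begin{enumerate}[(a)]
\item Among the cells that meet $\cT$, take those of the more frequent parity and choose one point of $\cT$ in each. Call the resulting set $\cR$, and let $m=|\cR|$.
\item Read a batch. For each $x\in\cX$, collect the values $v_x(t)$ for those $t\in\cR$ with $x+t$ in a cell of this batch. Let $v^-(x)$ and $v^+(x)$ be the $\lceil\rho m/4\rceil$-th smallest and the $\lceil\rho m/4\rceil$-th largest of them. Call $x$ \emph{disputed} if $v^+(x)-v^-(x)>2b_2$.
\item If fewer than $2N$ cells contain a disputed point, go to Stage 2.
\item Otherwise choose $N$ disputed points in distinct cells of equal parity. Read their cells and a new batch. For each $t\in\cR$, look for a chosen $x$ such that $x+t$ lies in a cell of the new batch and $|v_x(t)-\bar f(x)|>b_2$. If there is one, cut $\cT$ at $t$ with the pair $(x,x_t)$ and margin $b_1$.
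\end{enumerate}
The cut in (d) satisfies \eqref{eq:cut}, since $v_x(t)-\bar f(x)$ is within $4EA\le b_1$ of $D_t(x,x_t)$. When $\cT$ meets at most $N$ cells, go to Stage 3.

\medskip\noindent\textbf{Stage 2 (averaging).}
Draw $t_1,\dots,t_\ell$ independently and uniformly from $\cR$, and define the medians
\[
g(u)=\med_{j}\big(f(u+t_j)-\zeta(t_j)\big)\quad(u\in\R),\qquad \bar g(x)=\med_j v_x(t_j)\quad(x\in\cX).
\]
Let $\hat g(x)=\bar g(x)$ if $x$ is disputed and $\hat g(x)=v^-(x)$ otherwise. Computing $\hat g$ on $\cX$ requires reading at most $4N\ell$ cells. Choose $s\in\G\cap[H,H+1)$ to minimize the oscillation of $\Delta_s\hat g$ on $\G\cap[0,1)$. Return the median of $\ell$ independent copies of
\begin{equation}\label{eq:mc}
Y=\frac1{Ns}\sum_{i=1}^N\Delta_sg(U_i),
\end{equation}
where the $U_i$ are independent with density proportional to $u^{-4}\sin^4(\pi u/2)$.

\medskip\noindent\textbf{Stage 3 (refinement).}
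Keep $\cT$ fixed from now on, and let $S=\cT\cap[H,H+1)$. For $k=2,4,\dots,A$ in turn, cut $S$ at level $k$ with margin $4Ea_k$ until it meets at most $10N$ cells of level $k$. The cuts are found as in Proposition \ref{prop:refine}.

\medskip\noindent\textbf{Stage 4 (comparison).}
Evaluate $f(0)$ and read the level-$A$ cells that meet $S$. This gives numbers $\theta_s$ with
\begin{equation}\label{eq:thetas}
|s\theta_s-\Delta_sf(0)|\le E\qquad(s\in S).
\end{equation}
While some $s,s'\in S$ satisfy $\theta_s-\theta_{s'}>2b_3/H$, cut $S$ at one of them, at level $A$ and with margin $4E$, as in Proposition \ref{prop:compare}. Then return any remaining $\theta_s$.

\medskip
The estimator stops and returns $0$ if an order statistic in (b) does not exist or if it would exceed the number of evaluations stated in Theorem \ref{thm:slope}.

\subsection{Gradient descent scheme}
Apply the estimator at $\bm x$ along each $\bm\xi_i$, and call the results $\hat\theta_i$. The nonlocal gradient and the descent scheme are
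\begin{equation}\label{eq:gd}
\widehat\nabla_\sigma[F](\bm x)=\frac{L\sigma^2}{h}\sum_{i=1}^d\hat\theta_i\,\bm\xi_i,\qquad
\bm x_{j+1}=\bm x_j-\frac1L\widehat\nabla_\sigma[F](\bm x_j).
\end{equation}
Every call of the estimator uses new random numbers.

\section{Bounds on the error and the cost of the estimator}\label{sec:bounds}
We first show that every cut is safe and makes progress, even when it deletes few points.

\begin{lemma}[Cuts]\label{lem:cut}
A point $s'$ deleted with margin $b$ and witness $(u,u')$ satisfies $|D_{s'}(u,u')|>b$. In particular, $p_*$ is never deleted. A given cell can be cut only $O(\log\Gamma)$ times.
\end{lemma}

\begin{proof}
The first claim follows from $|P(s')|>2b$. The second follows from \eqref{eq:true}, since $b\ge4E>130$.

Let $V$ be the maximum of $\prod_{i<j}|s_i-s_j|$ over $s_0,\dots,s_n\in S\cap J$. If $|S\cap J|\ge n+1$, then $\Gamma^{-n(n+1)/2}\le V\le1$. Consider a cut at $s$ that leaves at least $n+1$ points in $J$. Let $s_0,\dots,s_n$ attain the new value of $V$, and let $l_0,\dots,l_n$ be their Lagrange polynomials. By \eqref{eq:cut},
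\[
(4n+4)b<|P(s)|\le2b\sum_{i=0}^n|l_i(s)|,
\]
so $|l_i(s)|>2$ for some $i$. Replacing $s_i$ by $s$ multiplies the product by $|l_i(s)|$. Hence the cut has at least halved $V$, and there are $O(\log\Gamma)$ such cuts. Every cut deletes $s$, so there are at most $n+1$ other cuts.
\end{proof}

\subsection{Screening and averaging}
Call a round of Stage 1 \emph{representative} if, for every $x\in\cX$, the values $v^\pm(x)$ exist and
\begin{equation}\label{eq:rep}
\begin{aligned}
\#\{t\in\cR:v_x(t)\le v^-(x)\}&\ge m/8,&\quad \#\{t\in\cR:v_x(t)<v^-(x)\}&\le3m/8,\\
\#\{t\in\cR:v_x(t)\ge v^+(x)\}&\ge m/8,&\quad \#\{t\in\cR:v_x(t)>v^+(x)\}&\le3m/8 .
\end{aligned}
\end{equation}

\begin{proposition}[Screening]\label{prop:screen}
With probability at least $1-\beta/2$, all rounds are representative and Stage 1 ends after $O(N\ell\log^2\Gamma)$ evaluations.
\end{proposition}

\begin{proof}
Condition on the history before a round, so that $\cR$ is fixed and $m>N/2\ge32$. Fix $x\in\cX$. Distinct points of $\cR$ are more than $1/Q$ apart, so the points $x+t$ lie in distinct cells. The batch in (b) therefore selects each $t\in\cR$ independently with probability $\rho$.

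Rank $\cR$ by $v_x$, breaking ties in a fixed way. The number of selected points of rank below $m/8$ has mean at most $\rho m/8$. The number of selected points of rank at most $3m/8$ has mean at least $\rho m/3$. If $\rho<1$, then $\rho m\ge\ell/2$. By Chernoff's inequality, the first number is below $\rho m/4$ and the second is at least $\rho m/4$, except with probability $2e^{-c\ell}$. If $\rho=1$, both statements are certain. The point that defines $v^-(x)$ then has rank in $[m/8,3m/8]$, which gives the first line of \eqref{eq:rep}. The second line is symmetric. Since $|\cX|\le6\Gamma$, the round is representative except with probability $C\Gamma e^{-c\ell}$.

Suppose that a representative round reaches (d). A disputed $x$ satisfies $\bar f(x)>v^-(x)+b_2$ or $\bar f(x)<v^+(x)-b_2$. By \eqref{eq:rep}, at least $m/8$ shifts $t\in\cR$ satisfy
\begin{equation}\label{eq:wrong}
|v_x(t)-\bar f(x)|>b_2 .
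\end{equation}
The $N$ chosen points thus give at least $Nm/8$ pairs $(x,t)$ with \eqref{eq:wrong}. Consequently at least $m/16$ shifts belong to at least $N/16$ pairs each. For such a shift $t$, the corresponding points $x+t$ lie in distinct cells. The new batch misses all of them with probability at most $(1-\rho)^{N/16}\le e^{-\ell/16}$. Hence, except with probability $C\Gamma e^{-c\ell}$, the round cuts at least $1/32$ of the cells that meet $\cT$. Also, a batch reads more than $36N\ell$ cells with probability at most $e^{-c\ell}$.

Suppose that none of these exceptions occurs. While the number of cells meeting $\cT$ lies in $(q/2,q]$, every round makes at least $q/64$ cuts. Lemma \ref{lem:cut} allows $O(q\log\Gamma)$ cuts in these cells altogether. So the number of cells halves within $O(\log\Gamma)$ rounds, and there are $O(\log^2\Gamma)$ rounds of cost $O(N\ell)$ each. A union bound over this many rounds proves the claim if $C_0$ is large enough.
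\end{proof}

If few points are disputed, we know the median $g$ to within $O(A)$ at \emph{every} point of $\cX$, although we may not know $f$ everywhere. The median commutes with translations and with the addition of constants, so $g$ has the same slope and period as $f$.

\begin{proposition}[Averaging]\label{prop:avg}
Suppose that Stage 2 is entered from a representative round. Then it uses $O(N\ell^2)$ evaluations, and its output is within $C/H$ of $\theta$ with conditional probability at least $1-\beta/2$.
\end{proposition}

\begin{proof}
One value of $g$ costs $\ell$ evaluations, which gives the count. By \eqref{eq:rep} and Hoeffding's inequality, for each $x\in\cX$ we have $v^-(x)\le\bar g(x)\le v^+(x)$, except with probability $2e^{-\ell/32}$. Fix $t_1,\dots,t_\ell$ for which this holds at all $x\in\cX$. The median is $1$-Lipschitz for the maximum norm, so
\begin{equation}\label{eq:table}
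|\hat g-g|\le2b_2+EA\le CA\qquad\text{on }\cX .
\end{equation}
Let $\tilde\eta(u)=\med_j\big(\eta(u+t_j)+\theta t_j-\zeta(t_j)\big)$. This function is $p_0$-periodic and $\Gamma$-Lipschitz. Since $|t_j|\le3H$, \eqref{eq:f} gives
\begin{equation}\label{eq:g}
g(u)=\theta u+\tilde\eta(u)+\tilde e(u),\qquad |\tilde e(u)|\le\frac{(|u|+3H)^2}{2H^2}.
\end{equation}

By \eqref{eq:table} and \eqref{eq:g}, for every $s'\in\G\cap[H,H+1)$ the oscillations of $\Delta_{s'}\hat g$ and $\Delta_{s'}\tilde\eta$ on $\G\cap[0,1)$ differ by at most $CA$. For $s'=p_*$ the latter is at most $2$. For the minimizing shift $s$, it is therefore at most $CA$. Now $\Delta_s\tilde\eta$ is $2\Gamma$-Lipschitz, has period $p_0\le1$, and has mean zero over a period. Hence
\[
\sup_\R|\Delta_s\tilde\eta|\le CA .
\]

The function $\omega\mapsto\mathbb E\exp(2\pi\mathrm i\omega U_1)$ is a multiple of the fourfold convolution of the indicator of $[-1/4,1/4]$. It vanishes for $|\omega|\ge1$, so $U_1$ is uniform modulo $p_0$. The variables $\Delta_s\tilde\eta(U_i)$ are thus independent, centered and bounded by $CA$. Moreover $\mathbb EU_1^2<\infty$, so \eqref{eq:g} gives $\mathbb E|\Delta_s\tilde e(U_1)|\le C$. For the average \eqref{eq:mc} we obtain
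\[
\mathbb E|Y-\theta|\le\frac1s\Big(\frac{CA}{\sqrt N}+C\Big)\le\frac{C'}H .
\]
By Markov's inequality, $|Y-\theta|\le4C'/H$ with probability at least $3/4$. The median of $\ell$ copies satisfies the same bound except with probability $e^{-\ell/8}$. The total failure probability is at most $12\Gamma e^{-\ell/32}+e^{-\ell/8}\le\beta/2$.
\end{proof}

\subsection{Refinement and comparison}
In the remaining case, $p_*$ lies in one of $N$ cells, on which reading has accuracy $O(A)$. Improving the accuracy to $O(1)$ by subdivision alone would multiply the number of cells by a power of $A$. The next lemma avoids this. If there are too many candidates, a short signed sum of them is a shift that Stage 1 has already deleted.

\begin{lemma}[Short paths]\label{lem:path}
Suppose that $\cT$ meets at most $N$ cells of level $1$, and that $S\subset\G\cap[H,H+1)$ meets more than $10N$ cells of level $k$. Then there are points $0=y_0,y_1,\dots,y_m$ in $[-2,H+3]$ such that $m\le2k$, $|y_{j+1}-y_j|\in S$ for all $j$, and $y_m\in\cX\setminus\cT$.
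\end{lemma}

\begin{proof}
Let $s_0=\min S$ and
\[
Z=\{\pm(s-s_0)+w:\ s\in S,\ w\in\G,\ |w|\le\delta_k\}.
\]
Form the graph on $\G\cap[-1,1]$ in which two points are adjacent when their difference is in $Z$. It is connected, because $1/\Gamma\in Z$.

At least $10N$ cells of level $k$ meet $S$ and lie to the right of $s_0$. Their grid points, translated by $-s_0$, belong to $Z_+=Z\cap[0,1]$. So $|Z_+|\ge10N\delta_k\Gamma$. The closed neighborhood of a vertex $v$ contains $v+Z_+$ if $v\le0$, and $v-Z_+$ if $v>0$.

Let $B$ be the ball of radius $k$ about $0$ in this graph. Either $B$ contains all $2\Gamma+1$ vertices, or there is a shortest path $0=v_0,\dots,v_{k+1}$. In the second case, the closed neighborhoods of the vertices $v_{3i}$ with $3i\le k-1$ are disjoint subsets of $B$, and there are at least $k/3$ of them. Since $k\delta_k=1/Q$, in both cases
\[
|B|\ge\min\Big\{2\Gamma,\ \frac{10N\Gamma}{3Q}\Big\}>\frac{3N\Gamma}Q .
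\]
The points within distance $1/Q$ of $\cT$ lie in at most $3N$ cells of level $1$. So some $v\in B$ is farther than $1/Q$ from $\cT$.

Take a path of at most $k$ edges from $0$ to $v$, and drop the term $w$ from each of its steps. This moves each point of the path by at most $k\delta_k=1/Q$. The new path stays in $\G\cap(-2,2)$ and ends outside $\cT$. Finally, replace each step $s-s_0$ by the two steps $s,-s_0$, and each step $s_0-s$ by $s_0,-s$.
\end{proof}

\begin{proposition}[Refinement]\label{prop:refine}
Stage 3 can be carried out deterministically with $O(N\log^3\Gamma)$ evaluations.
\end{proposition}

\begin{proof}
Suppose that $S$ meets more than $10N$ cells of level $k$. Take the path of Lemma \ref{lem:path}, which is found without evaluations. Its endpoint was deleted in Stage 1. By Lemma \ref{lem:cut}, the stored witness $(u,u')\in\Omega^2$ satisfies $|D_{y_m}(u,u')|>b_1$. Put
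\[
z_j=f(u+y_j)-f(u'+y_j),\qquad\text{so that}\qquad z_m-z_0=D_{y_m}(u,u').
\]
All arguments lie in $[-4,2H+5]$. Bisection finds $j$ with $|z_{j+1}-z_j|>b_1/(2k)=4KEa_k$. With $s=|y_{j+1}-y_j|\in S$ and $y=\min\{y_j,y_{j+1}\}$, this says
\[
|D_s(u+y,u'+y)|>K\cdot4Ea_k .
\]
After reading four cells we can cut $S$ at $s$. One cut thus costs $O(\log\Gamma)$ evaluations.

At the start of each level, $S$ meets at most $20N$ cells of that level. By Lemma \ref{lem:cut}, the level needs $O(N\log\Gamma)$ cuts. There are $\log_2A$ levels.
\end{proof}

\begin{proposition}[Comparison]\label{prop:compare}
Stage 4 can be carried out deterministically with $O(N\log^2\Gamma)$ evaluations, and its output is within $C/H$ of $\theta$.
\end{proposition}

\begin{proof}
On $[-H-1,H+1]$ we have $|e|\le2$. By \eqref{eq:f} and \eqref{eq:thetas},
\begin{equation}\label{eq:crude}
|\theta_s-\theta|\le\frac{\Gamma+E+2}H\quad(s\in S),\qquad |\theta_{p_*}-\theta|\le\frac{E+3}H .
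\end{equation}
Suppose that $\theta_s-\theta_{s'}>2b_3/H$, and let $\vartheta=(\theta_s+\theta_{s'})/2$. Define $y_0=0$ and
\[
y_{j+1}=\begin{cases}y_j+s,&y_j\le0,\\ y_j-s',&y_j>0.\end{cases}
\]
This walk stays in $(-s',s]$. Put $z_j=f(y_j)-\vartheta y_j$. By \eqref{eq:crude}, $|z_j-z_0|\le3\Gamma+2E+6$ for all $j$. Bisection with $m=3\Gamma+2E+7$ therefore finds a step with $z_{j+1}-z_j<1$. If it is a forward step, then
\[
\Delta_sf(y_j)<\vartheta s+1<s\theta_s-b_3+1\le\Delta_sf(0)-4KE .
\]
If it is a backward step, then
\[
\Delta_{s'}f(y_{j+1})>\vartheta s'-1>s'\theta_{s'}+b_3-1\ge\Delta_{s'}f(0)+4KE .
\]
In either case \eqref{eq:cut} holds for $s$ or $s'$ with $b=4E=4Ea_A$, and we obtain a cut for $O(\log\Gamma)$ evaluations. Lemma \ref{lem:cut} allows $O(N\log\Gamma)$ cuts and shows that $p_*$ remains in $S$. The output is then within $2b_3/H$ of $\theta_{p_*}$, and \eqref{eq:crude} completes the proof.
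\end{proof}

\section{Convergence analysis and optimality}\label{sec:conv}
We now combine these estimates into a convergence theorem, and then prove that its dependence on the noise cannot be improved.

\subsection{Convergence of the descent scheme}

\begin{theorem}[Cost of one directional derivative]\label{thm:slope}
There is a constant $C_*=C_*(n)\ge1$ with the following property. Under Assumptions \ref{as:phi}--\ref{as:noise}, the slope estimator uses at most
\[
C(1+\Gamma_\sigma)^{2/(4n+1)}\log^3\frac{2+\Gamma_\sigma}\beta
\]
evaluations, and with probability at least $1-\beta$ its output $\hat\theta$ satisfies
\[
\Big|\frac{L\sigma^2}h\,\hat\theta-\langle\nabla\phi(\bm x),\bm\xi\rangle\Big|\le C_*L\sigma .
\]
\end{theorem}

\begin{proof}
By Propositions \ref{prop:screen}, \ref{prop:avg}, \ref{prop:refine} and \ref{prop:compare}, with probability at least $1-\beta$ the estimator finishes within $O(N\ell^3)$ evaluations and $|\hat\theta-\theta|\le C_*/H$. It remains to note that $N=\Gamma^{2/(4n+1)}$ and $\Gamma\le C(1+\Gamma_\sigma)$.
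\end{proof}

\begin{theorem}[Convergence under noise of unknown period]\label{thm:conv}
Under Assumptions \ref{as:phi}--\ref{as:noise}, run \eqref{eq:gd} for $T$ steps, with failure probability $\beta/(dT)$ in each call of the estimator. With probability at least $1-\beta$,
\begin{equation}\label{eq:rate}
\|\bm x_j-\bm x^*\|\le\Big(1-\frac1\kappa\Big)^jr_0+C_*\kappa\sqrt d\,\sigma,\qquad 0\le j\le T .
\end{equation}
The number of evaluations is at most $CdT(1+\Gamma_\sigma)^{2/(4n+1)}\log^3\big(dT(2+\Gamma_\sigma)/\beta\big)$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:slope} to each call, conditionally on the past. With probability at least $1-\beta$, we have $\|\widehat\nabla_\sigma[F](\bm x_j)-\nabla\phi(\bm x_j)\|\le C_*L\sqrt d\,\sigma$ for all $j<T$. The map $\bm x\mapsto\bm x-\nabla\phi(\bm x)/L$ fixes $\bm x^*$ and is $(1-1/\kappa)$-Lipschitz. Hence
\[
\|\bm x_{j+1}-\bm x^*\|\le(1-1/\kappa)\|\bm x_j-\bm x^*\|+C_*\sqrt d\,\sigma,
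\]
and \eqref{eq:rate} follows by induction.
\end{proof}

For $\sigma=h$, the neighborhood in \eqref{eq:rate} has the order found in \cite{TDZ}. It contains neither a logarithm of the noise magnitude nor a quadrature term. The magnitude now appears only in the cost.

\subsection{Lower bounds}
Let $M_{\rm ran}(r)$ be the least cost of a method that, for every pair $(\phi,\epsilon)$ satisfying Assumptions \ref{as:phi}--\ref{as:noise}, returns a point within distance $r$ of $\bm x^*$ with probability at least $2/3$. Let $M_{\rm det}(r)$ be the same quantity for deterministic methods, and put
\[
\Lambda=\frac{\gamma_nh^n}{\tau r^2}.
\]
We draw the period from a continuous distribution. Then two evaluation points are unlikely to share a phase in different periods, however far apart they are.

\begin{lemma}\label{lem:coll}
Let $p$ be uniform on $[1/2,1]$, let $0<\delta\le1/4$, and let $X\in\R$. The probability that $|X-jp|<\delta$ for some integer $j\ne0$ is at most $8\delta$.
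\end{lemma}

\begin{proof}
We may take $X\ge0$. Only integers $j\ge1$ with $X-\delta<j<2(X+\delta)$ can occur, and each has probability at most $4\delta/j$. If $j_0$ is the least of them, they all lie in $[j_0,2j_0]$. Finally, $\sum_{j=j_0}^{2j_0}1/j\le2$.
\end{proof}

\begin{theorem}[Lower bounds for all methods]\label{thm:lower}
Let $d\ge1$, $\kappa\ge2$, $r\ge h$, $r_0\ge2r$ and $\Lambda\ge2$. Then
\[
M_{\rm ran}(r)\ge c\Big(\frac{\Lambda^2}{\log\Lambda}\Big)^{1/(4n+1)},\qquad M_{\rm det}(r)\ge c\,\Lambda^{1/(2n)} .
\]
Both bounds hold even if $\phi$ and $\epsilon$ are $C^\infty$ and all cross sections of $\epsilon$ have a common period in $[h/2,h]$.
\end{theorem}

\begin{proof}
Choose coordinates in which $h=1$, $\bm x_0=0$ and the $\bm\xi_i$ form the standard basis. This does not change $\Lambda$. Let $R=4r$ and $\mu=\tau R^2/2$. For $z=\pm1$ define
\[
\phi_z(\bm x)=\tfrac34\tau\|\bm x\|^2-z\mu\sin(x_1/R).
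\]
The eigenvalues of the Hessian lie in $[\tau,2\tau]$. The minimizer is $zv_0R\,\bm\xi_1$, where $3v_0=\cos v_0$ and $0.3<v_0<1/3$. Thus $\phi_z$ satisfies Assumption \ref{as:phi}, and every point within distance $r$ of its minimizer has a first coordinate of sign $z$. We use noise $\epsilon(\bm x)=\eta(x_1)$ with $\eta$ periodic. Consider a successful method of cost $M$; necessarily $M\ge1$. On inputs that violate the assumptions, we also stop it after $M$ evaluations.

\smallskip
\emph{Deterministic methods.} Run the method on $\frac34\tau\|\bm x\|^2$. Let $u_1,\dots,u_M$ be the first coordinates of its evaluation points, and put $\delta=1/(4M^2)$. Since $8\delta\binom M2<1$, Lemma \ref{lem:coll} gives $p\in[1/2,1]$ with $|u_i-u_{i'}-jp|\ge\delta$ for all $i,i'$ and all $j\ne0$.

Mollify the indicator of the $\delta/4$-neighborhood of $\{u_i\}$ at scale $\delta/8$. The resulting function $\psi$ equals $1$ at each $u_i$, and its translates by multiples of $p$ have disjoint supports. Let $\eta$ be the $p$-periodization of $z\mu\psi(u)\sin(u/R)$. For both values of $z$, the function $\phi_z+\epsilon$ agrees with $\frac34\tau\|\bm x\|^2$ at all evaluation points, so the method fails for one of them. This noise must therefore violate Assumption \ref{as:noise}. Since $|\eta^{(n)}|\le C\mu\delta^{-n}$, we get $M^{2n}\ge c\Lambda$.

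\smallskip
\emph{Randomized methods: the noise.} Put $\delta=1/(720M^2)$ and $\nu=35\mu\sqrt M$. Fix an even $C^\infty$ probability density $\chi$ supported in $[-1,1]$. For continuous $X:\R\to\R$ define
\[
\mathcal K[X](u)=\nu\delta^{-3/2}\int\chi'\Big(\frac{u-v}\delta\Big)X(v)\,dv .
\]
Since $\int\chi'=0$, this depends only on the increments of $X$ on $[u-\delta,u+\delta]$.

Take independently a uniform sign $z$, a uniform $p\in[1/2,1]$, and a two-sided standard Brownian motion $W$. Let $W_p$ agree with $W$ on $[0,p]$ and satisfy $W_p(v+p)=W_p(v)+W(p)$ for all $v$. The noise $\eta=\mathcal K[W_p]$ is smooth and $p$-periodic, and
\[
\|\eta^{(n)}\|_\infty\le\nu\delta^{-n-1/2}\|\chi^{(n+1)}\|_1\sup_{|u-v|\le\delta}|W_p(u)-W_p(v)| .
\]
The supremum is at most twice the corresponding one for $W$ on $[0,1]$. By the reflection principle and a union bound over $1/\delta$ intervals, it is at most $C\sqrt{\delta\log(1/\delta)}$ with probability at least $19/20$. With this probability,
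\begin{equation}\label{eq:adm}
\|\eta^{(n)}\|_\infty\le C\mu M^{2n+1/2}\sqrt{\log(2M)} .
\end{equation}

Next, let $\hat\chi=\int\chi(y)\cos(\delta y/R)\,dy\ge1/2$, and let $w$ be a primitive of
\[
w'(v)=-\frac{\mu\sin(v/R)}{\nu\hat\chi\sqrt\delta}.
\]
Integration by parts gives $\mathcal K[w](u)=-\mu\sin(u/R)$. Hence
\[
F(\bm x)=\tfrac34\tau\|\bm x\|^2+\mathcal K[W_p+zw](x_1).
\]
Call the intervals $[j\delta,(j+1)\delta]$ \emph{blocks}. One value of $F$ is determined by the increments of $W_p+zw$ on three blocks. We may therefore regard the method as one that adaptively requests all increments on at most $3M$ distinct blocks.

\smallskip
\emph{Randomized methods: comparison with aperiodic noise.} Consider a second experiment, in which $W_p$ is replaced by $W$. Given $z$, the blocks are now independent. By the Cameron--Martin formula, the Kullback--Leibler divergence between the laws of one block for $z=1$ and $z=-1$ is $2\int_{\rm block}(w')^2\le8\mu^2/\nu^2$. By the chain rule, the divergence between the two laws of the whole run is at most $24M\mu^2/\nu^2<1/50$. Pinsker's inequality bounds their total variation distance by $1/10$. So in the second experiment the method finds $z$ with probability at most $11/20$.

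Say that two blocks \emph{collide} if the difference of their left endpoints is at distance less than $\delta$ from a nonzero multiple of $p$. Distinct blocks that do not collide project to arcs of $\R/p\Z$ with disjoint interiors. On any family of such blocks, the increments of $W_p$ are independent Brownian motions, exactly as for $W$. For fixed $(p,z)$, the laws of the two runs therefore agree on the event that no two requested blocks collide. In the second experiment the requested blocks are independent of $p$. By Lemma \ref{lem:coll}, a collision then has probability at most $8\delta\binom{3M}2\le1/20$. Hence, under periodic noise, the method finds $z$ with probability at most $3/5$.

If the right side of \eqref{eq:adm} were at most $\gamma_n$, the method would find $z$ with probability at least $\frac{19}{20}\cdot\frac23>\frac35$. Therefore $M^{4n+1}\log(2M)\ge c\Lambda^2$. If $M\le\Lambda$, then $\log(2M)\le2\log\Lambda$ and the claim follows. If $M>\Lambda$, it is immediate.
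\end{proof}

The upper and lower bounds together answer the question of the introduction.

\begin{theorem}[Optimal evaluation cost]\label{thm:main}
Let $\kappa\ge2$, $r\ge2C_*\kappa\sqrt d\,h$, $r_0\ge2r$ and $\Lambda\ge2$. With $T=\lceil\kappa\log(2r_0/r)\rceil$,
\[
c\,\frac{\Lambda^{2/(4n+1)}}{(\log\Lambda)^{1/(4n+1)}}\ \le\ M_{\rm ran}(r)\ \le\ C\,dT\,(\kappa d\Lambda)^{2/(4n+1)}\log^3(dT\Lambda).
\]
\end{theorem}

\begin{proof}
The lower bound is in Theorem \ref{thm:lower}. For the upper bound, apply Theorem \ref{thm:conv} with $\beta=1/3$ and $H=\lfloor r/(2C_*\kappa\sqrt d\,h)\rfloor$. At $j=T$, both terms in \eqref{eq:rate} are at most $r/2$. Moreover $\sigma\ge r/(4C_*\kappa\sqrt d)$, so $\Gamma_\sigma\le16C_*^2\kappa d\Lambda$.
\end{proof}

Take $n=1$, the case of \cite[Theorem 4.4]{TDZ}, and let $\gamma_1$ grow with the other parameters fixed. Up to logarithms, the optimal cost grows like $\gamma_1^{2/5}$, and every deterministic method needs at least a multiple of $\gamma_1^{1/2}$ evaluations. The latter statement covers DGS descent with Gauss--Hermite quadrature, whatever its step sizes, radii and numbers of nodes, unless it is given the exact period. A good approximation of the period does not change the exponents. If the period is known to lie in $[(1-\varepsilon)h,h]$ with $0<\varepsilon\le1/2$, the bound in Lemma \ref{lem:coll} becomes $4\delta/\varepsilon$, and Theorem \ref{thm:lower} holds with $c$ depending also on $\varepsilon$.

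\begin{remark}[Finding the period costs more than minimizing]\label{rem:period}
Let $d=h=1$ and let $\phi$ be known. Suppose that we want a shift $s\ge1$ with $\sup|\Delta_s\epsilon|\le L$. Let $\epsilon$ have one smooth bump per period, of height $2L$ and width $\delta=C\Gamma_h^{-1/n}\le1/4$. Choose the period uniformly in $[1/2,1]$ and the phase uniformly. Each evaluation point of the noise-free run lies in a bump with probability at most $2\delta$. By Lemma \ref{lem:coll}, the output of that run is a valid shift with probability at most $8\delta$. The success probability with $M$ evaluations is thus at most $(2M+8)\delta$, and for large $\Gamma_h$ the task costs at least $c\,\Gamma_h^{1/n}$. Our estimator avoids this task. Stage 2 needs only an approximate period of $\tilde\eta$, and Stage 4 stops as soon as the remaining candidates agree on the slope.
\end{remark}

\section{Conclusion}\label{sec:concl}
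We have determined, up to logarithmic factors, how the cost of minimizing a strongly convex function depends on the magnitude and smoothness of periodic noise whose period is not known exactly. The accuracy identified in \cite{TDZ} is attainable at every noise magnitude, but the number of evaluations must grow as a power of that magnitude. The optimal exponent $2/(4n+1)$ is smaller than those of quadrature, and only randomized methods attain it.

Several questions remain. We have not determined the deterministic exponent, only shown that it is at least $1/(2n)$. The bounds in Theorem \ref{thm:main} differ by powers of $d$ and $\kappa$. Our scheme treats each cross section from scratch, and it may be possible to share work when they have a common period. Finally, the results concern the number of evaluations. The estimator has large constants, its internal computation is polynomial in $\Gamma$, and we have not tested it numerically. A practical method with the same exponent would be of interest.

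\end{document}
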